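# Matrix-Augmented Block Minimization: Near-Optimal Limited-Memory Learning in the Geometry of the Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yen, Lin and Lin showed that regularized Empirical Risk Minimization (ERM) can be solved while holding only one of $K$ data blocks in memory. Their method takes $O(K\log(1/\epsilon)/\epsilon)$ block minimizations when the loss is smooth. For non-smooth losses, the optimal count has since been determined in the Euclidean norm, which can be polynomially wasteful for sparse and low-rank models. We give a block minimization method that takes $\tilde O(K+K\Gamma D/\epsilon)$ steps for every convex loss, every convex regularizer and every fixed split of the data. The distance $D$ to the optimum may be measured in the L1-norm, a group norm or the nuclear norm, and $\Gamma$ is at most the root-mean-square dual norm of a randomly signed sum of block gradients. The bound recovers the optimal Euclidean rate, and on sparse and low-rank problems it improves the best bounds known to us by a factor of up to $\sqrt K$. We prove a matching lower bound, up to logarithms. The main tool is a matrix-valued augmented term that makes each dual subproblem well conditioned for block-coordinate descent.

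## 1 Introduction

When a training set is larger than memory, it is stored as $K$ blocks, and much of the training time goes to loading them. Yu et al. [20] trained linear SVMs in this setting by minimizing the dual objective over one block at a time. Yen, Lin and Lin [19] extended the approach to general convex ERM by adding a Euclidean proximal term. They obtain $O(K\log(1/\epsilon)/\epsilon)$ block minimizations for smooth losses, and $O(K\log^2(1/\epsilon))$ in special cases such as polyhedral problems. For a general non-smooth loss both of their loops are sublinear, and the resulting bound is no better than $K/\epsilon^2$.

Later work on finite sums gives better counts if each block is treated as one summand. For smooth losses, accelerated variance reduction works in non-Euclidean norms as well [2, 9]. For non-smooth losses, Woodworth and Srebro [18] proved that $\tilde\Theta(K+K^{3/2}G_2D_2/\epsilon)$ proximal steps are optimal for small $\epsilon$; see also the primal-dual methods [1, 17]. Here $G_2$ is the Euclidean Lipschitz constant of a block and $D_2$ is the Euclidean distance to the optimum. Random sampling of blocks saves a factor $\sqrt K$ in this bound. However, $G_2D_2$ can exceed its L1 or nuclear-norm counterpart by a power of the dimension. Smoothing the loss [13] permits another primal norm, but still pays for a Euclidean norm on the dual variables.

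Sherman's area convexity [15] avoids that cost for bilinear games between a box and a simplex. Jambulapati and Tian [6] extended it to a box and a set of density matrices. These methods read all the data in each iteration, so they lose the factor $\sqrt K$. Sidford and Tian [16] randomize over single coordinates of box-simplex problems, but in our setting each such access can cost a load.

In this paper we obtain both savings at once, for arbitrary convex losses. Our method makes
$$\tilde O\left(K+K\Gamma D/\epsilon\right)$$
block minimizations. The constant satisfies $\Gamma\le\sqrt K\,G$, and both the block Lipschitz constant $G$ and the distance $D$ are measured in a norm suited to the regularizer. The result covers the L2, L1, group and nuclear norms considered in [19]. We also show that it is optimal up to logarithms.

We keep the two loops of [19]. We borrow from [15] the idea of weighting a dual penalty by the primal iterate, and we use a lagged correction in the style of [11]. The new ingredients are a convex dual subproblem on which block-coordinate descent needs only polylogarithmically many passes, and a rational matrix function that supplies the required inequalities when gradients do not commute.

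We count loads of fixed blocks, and not arithmetic operations. Methods that rely on a random split or on extra sampled data [4, 7, 10], or that build a growing model of the data matrix [8], use resources that we do not assume. We claim no gain over [18] in the Euclidean norm, or over [2, 9] for smooth losses at high accuracy.

## 2 Problem Setup

We study
$$\min_{w\in\mathbb R^d}\ F(w)=R(w)+\sum_{n=1}^N L_n(\Phi_nw),\tag{1}$$
where $\Phi_n\in\mathbb R^{p\times d}$, and $R$ and $L_n$ are real-valued convex functions. The samples are partitioned arbitrarily into blocks $B_1,\dots,B_K$.

Write $\mathbb S^q$ for the symmetric $q\times q$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, operator norm $\|\cdot\|_{\rm op}$ and semidefinite order $\preceq$. Let $\mathcal X=\{X\succeq0:\operatorname{tr}X=1\}$.

**Definition 1 (Matrix Representation).** *A norm $\|\cdot\|$ with dual norm $\|\cdot\|_\circ$ has a representation of order $q$ if there is a linear map $\mathcal A:\mathbb R^d\to\mathbb S^q$ with $\operatorname{tr}(\mathcal Ag)=0$ and $\|g\|_\circ=\lambda_{\max}(\mathcal Ag)$ for all $g$.*

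The unit ball is then $\mathcal A^*\mathcal X$, since the two sets have the same support function. With $\mathcal H(M)=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, the main examples are as follows.

- **Group norms.** For a family of groups $C$ covering $[d]$, take $\mathcal Ag=\bigoplus_C\mathcal H(g_C)$. This represents the latent group norm [14]. Singleton groups give the L1-norm, and a single group gives the L2-norm.
- **Nuclear norm.** On $d_1\times d_2$ matrices take $\mathcal A=\mathcal H$, so that $q=d_1+d_2$.

Direct sums of representations give infimal convolutions of norms, such as sparse plus low-rank.

Fix a represented norm and a ball $\mathcal W=\{w:\|w-w^0\|\le D\}$. Let $\mathcal Q_n$ be a compact convex set containing $\partial L_n(\Phi_nw)$ for all $w\in\mathcal W$, and let $\mathcal Q=\prod_n\mathcal Q_n$. For the binary hinge loss or the absolute loss one can take $\mathcal Q_n=[-1,1]$. For $\alpha\in\mathcal Q$ put $\mu_k(\alpha)=\sum_{n\in B_k}\Phi_n^T\alpha_n$.

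**Definition 2 (Block Variation).** *A number $\Gamma>0$ bounds the block variation if*
$$\sum_{k=1}^K\big(\mathcal A\mu_k(\alpha)\big)^2\preceq\Gamma^2I\qquad\text{for all }\alpha\in\mathcal Q.\tag{2}$$

For the L1-norm, (2) says that $\max_i\sum_k\mu_{k,i}^2\le\Gamma^2$. In general, the left side of (2) equals $\mathbb E(\sum_k\varepsilon_k\mathcal A\mu_k)^2$ for independent random signs $\varepsilon_k$. The smallest valid $\Gamma$ therefore satisfies
$$\Gamma^2\le\max_{\alpha\in\mathcal Q}\mathbb E\Big\|\sum_k\varepsilon_k\mu_k(\alpha)\Big\|_\circ^2
\quad\text{and}\quad
\Gamma\le\sqrt K\,G,\quad\text{where }G=\max_{k,\alpha}\|\mu_k(\alpha)\|_\circ.\tag{3}$$
We assume that $D$ and $\Gamma$ are given.

## 3 Dual Block Minimization over Density Matrices

We parametrize $\mathcal W$ by $w(X)=w^0+D\mathcal A^*X$ with $X\in\mathcal X$, and set
$$Y_k(\alpha)=\frac{\mathcal A\mu_k(\alpha)}{3\Gamma},\qquad Y(\alpha)=\sum_kY_k(\alpha),\qquad c(\alpha)=\frac1{3\Gamma D}\sum_n\big(L_n^*(\alpha_n)-\alpha_n^T\Phi_nw^0\big).$$
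Here $L_n^*$ is the convex conjugate, and $c=+\infty$ outside $\mathcal Q$. The Lagrangian
$$\mathcal L(X,\alpha)=\frac{R(w(X))}{3\Gamma D}+\langle X,Y(\alpha)\rangle-c(\alpha)$$
satisfies
$$\max_\alpha\mathcal L(X,\alpha)=\frac{F(w(X))}{3\Gamma D}.\tag{4}$$

The direct analogue of [19] would add the relative entropy $\mathrm{KL}(X\|X_t)=\operatorname{tr}X(\log X-\log X_t)$ to $\mathcal L$. This smooths the term that couples the dual blocks: a change $\Delta_k$ in $Y_k$ has a second-order cost of order at most $\langle X,\Delta_k^2\rangle$. For a non-smooth loss, however, $c$ need not have any curvature to offset this cost. We therefore add curvature in the same $X$-dependent metric.

## 4 Matrix-Augmented Block Minimization

Let $\mathcal Y$ be the set of tuples $\mathbf Y=(Y_1,\dots,Y_K)$ of matrices in the range of $\mathcal A$ with $\sum_kY_k^2\preceq I$. It is the unit ball of a norm, and $\mathbf Y(\alpha)\in\frac13\mathcal Y$ for all $\alpha\in\mathcal Q$. For a smooth map $\Omega:\mathcal Y\to\mathbb S^q$ with derivative $\Omega'$, define the matrix-valued divergence
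$$\mathcal V(\mathbf Y',\mathbf Y)=\Omega(\mathbf Y')-\Omega(\mathbf Y)-\Omega'(\mathbf Y)[\mathbf Y'-\mathbf Y].$$
Write $\Delta_k=Y_k'-Y_k$. For $\theta\in[0,1]$, let $\mathbf Y^{k,\theta}$ be $\mathbf Y$ with $Y_k$ replaced by $Y_k+\theta\Delta_k$.

**Definition 3 (Augmenting Map).** *For $\kappa\ge1$ and $\delta\ge0$, the map $\Omega$ is $(\kappa,\delta)$-augmenting if the following hold whenever the tuples involved lie in $\mathcal Y$:*

- **(A1)** $0\preceq\Omega(\mathbf Y)\preceq I$ and $\mathcal V(\mathbf Y',\mathbf Y)\succeq0$;
- **(A2)** $(\Omega(\mathbf Y')-\Omega(\mathbf Y))^2\preceq\kappa\,\mathcal V(\mathbf Y',\mathbf Y)$;
- **(A3)** $\sum_k\mathcal V(\mathbf Y^{k,\theta},\mathbf Y)\preceq\kappa\theta^2\,\mathcal V(\mathbf Y',\mathbf Y)$;
- **(A4)** $\sum_k\Delta_k^2\preceq\kappa^2\,\mathcal V(\mathbf Y',\mathbf Y)+\delta I$.

The natural candidate $\sum_kY_k^2$ can violate (A2) for every $\kappa$, because $\Delta v=0$ does not imply $(Y\Delta+\Delta Y)v=0$. Part (ii) of the next theorem repairs this. All proofs are in the appendices.

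**Theorem 1 (Existence of Augmenting Maps).**

*(i) For a group norm, with $Y_k=\mathcal Ag_k$, the map $\Omega=\bigoplus_C\big(\sum_k\|g_{k,C}\|_2^2\big)I_{|C|+1}$ is $(4,0)$-augmenting.*

*(ii) For any representation and any integer $J\ge1$, let*
$$\phi(x)=\frac1{2J}\sum_{j=1}^J\frac{x}{1-\tau_jx},\qquad\tau_j=\Big(\frac j{2J}\Big)^2.$$
*Then $\Omega=\phi\big(\sum_k\phi(Y_k^2)\big)$ is $(68J^2,\ 136K3^{-J})$-augmenting.*

### 4.1 Algorithm

Fix a $(\kappa,\delta)$-augmenting map and set $\lambda=34\kappa$. We regard $\Omega$ and $\mathcal V$ as functions of $\alpha$ through $\mathbf Y(\alpha)$. Given the iterates up to $(X_t,\alpha^t)$, put
$$\Omega_t=\Omega(\alpha^t),\qquad M_t=\Omega_t-\Omega_{t-1},\qquad \ell_t(\alpha)=\langle X_t,\Omega'(\alpha^t)[\alpha-\alpha^t]\rangle,$$
with $M_0=0$. The augmented Lagrangian and its dual objective are
$$\mathcal L_t(X,\alpha)=\mathcal L(X,\alpha)+\lambda\,\mathrm{KL}(X\|X_t)-\langle X,\Omega(\alpha)-\Omega_t-2M_t\rangle+\ell_t(\alpha),\tag{5}$$
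$$\Psi_t(\alpha)=-\min_{X\in\mathcal X}\mathcal L_t(X,\alpha).$$
By (A1), $\mathcal L_t$ is concave in $\alpha$, so $\Psi_t$ is convex. The term $2M_t$ compensates for the change of metric between outer iterations.

**Algorithm 1: Matrix-Augmented Block Minimization**

1. In one pass, choose $\alpha_n^0\in\partial L_n(\Phi_nw^0)$ for all $n$. Set $X_0=I/q$.
2. For $t=0,\dots,T-1$:
   1. Set $\alpha=\alpha^t$.
   2. Repeat $S$ times: pick $k\in[K]$ uniformly at random, load block $k$, minimize $\Psi_t$ over $\alpha_{B_k}$, and write $\alpha_{B_k}$ back.
   3. Set $\alpha^{t+1}=\alpha$ and $X_{t+1}=\arg\min_{X\in\mathcal X}\mathcal L_t(X,\alpha^{t+1})$.
3. Return $\bar w=w\big(\frac1T\sum_{t=1}^TX_t\big)$.

### 4.2 Analysis

The inner loop converges linearly down to the level $\delta$. Its rate involves neither smoothness of the loss nor an error-bound constant.

**Theorem 2 (Inner Loop).** *For every $t<T$, conditionally on the earlier outer iterations,*
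$$\mathbb E\big[\Psi_t(\alpha^{t+1})-\min\Psi_t\big]\le4KT\,e^{-S/(2\kappa K)}+\delta.$$

**Theorem 3 (Inexact Outer Loop).** *Suppose that $\delta\le1$ and that $\Psi_t(\alpha^{t+1})-\min\Psi_t\le1/(KT^2)$ for all $t<T$. Then*
$$F(\bar w)-\min_{\mathcal W}F\le\frac{160\,\kappa\,\Gamma D\log q}{T}.$$

Together these give the main result.

**Theorem 4 (Number of Block Minimizations).** *Let $\epsilon>0$, $\rho\in(0,1)$ and $\Lambda=\log\big(K(2+\Gamma D\log q/\epsilon)/\rho\big)$. With the parameters of Section 6.4, Algorithm 1 returns $\bar w$ with $F(\bar w)\le\min_{\mathcal W}F+\epsilon$, with probability at least $1-\rho$. The number of block loads is*
$$O\Big(K\Lambda+K\Lambda\,\frac{\Gamma D\log q}{\epsilon}\Big)$$
*for the L1-norm and all group norms, and*
$$O\Big(K\Lambda^3+K\Lambda^5\,\frac{\Gamma D\log q}{\epsilon}\Big)$$
*for every represented norm, including the nuclear norm.*

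**Corollary 1 (Growth Conditions).** *Let the losses be Lipschitz, and let $\mathcal Q_n$ contain all their subgradients. Suppose that $\sigma>0$ and $\epsilon_0\ge F(w^0)-\min F$ are known, and that*
$$F(w)-\min F\ge\sigma\operatorname{dist}(w,\arg\min F)^\nu\quad\text{whenever }F(w)-\min F\le\epsilon_0,$$
*with distance measured in $\|\cdot\|$. Then restarts reach accuracy $\epsilon\le\epsilon_0/2$, with probability at least $1-\rho$, in*
$$\tilde O\Big(K\Big(1+\frac\Gamma\sigma\Big)\log\frac{\epsilon_0}\epsilon\Big)\text{ loads if }\nu=1,\qquad
\tilde O\Big(K\log\frac{\epsilon_0}\epsilon+\frac{K\Gamma}{\sqrt{\sigma\epsilon}}\Big)\text{ loads if }\nu=2.$$
*For $\nu=1$ the hidden factor depends on $\epsilon$ only through $\log\log(\epsilon_0/\epsilon)$.*

Polyhedral problems with a minimizer have $\nu=1$, by Hoffman's bound [5].

### 4.3 Practical Issues

#### 4.3.1 Storage

The blocks outside memory enter $\Psi_t$ only through two running sums: $Y(\alpha)$ and the sum over $k$ inside $\Omega$. The function $\ell_t$ is block-separable, and its $k$-th term is determined by $X_t$, the latter sum at $\alpha^t$, and $\alpha^t_{B_k}$. It thus suffices to keep $O(1)$ matrices of order $q$ in memory, and two copies of $\alpha_{B_k}$ with each block. The older copy is refreshed on the block's first load in an outer iteration.

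For the nuclear norm this takes $O((d_1+d_2)^2)$ words besides the block, which is $O(d)$ for bounded aspect ratio. For group norms, the optimality condition for $X_{t+1}$ shows by induction that $\log X_t$ has the form $\mathcal Ag+\bigoplus_Cs_CI$. Hence $O(q)$ words suffice. This is $O(d)$ for the L1-norm and for disjoint groups, as in [19].

#### 4.3.2 Using an Existing Solver

For group norms one may minimize the upper bound (13) over the block, in place of $\Psi_t$, after relaxing its last two terms to $2\langle X,\mathcal V\rangle$. This step never increases $\Psi_t$ and achieves the descent in Lemma 3, so Theorem 4 still holds. When $\mathcal Q_n\supseteq\operatorname{dom}L_n^*$, the step is dual to a problem
$$\min_u\sum_{n\in B_k}L_n(\Phi_nu)+\sum_i\frac{(u_i-v_i)^2}{2s_i},$$
with a center $v$ and weights $s_i>0$. An L2-regularized solver handles this after the features are rescaled. For other norms, the block step is a general convex problem solved in memory.

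## 5 Comparison and Lower Bound

Table 1 compares guarantees that use bounds uniform over the blocks. In it, $a$ bounds $\|\alpha_{B_k}\|_2$, and $b$ bounds the Euclidean norm of a block's predictions over $\|w\|\le1$. The area-convexity row applies to scalar hinge or absolute losses under a norm constraint, with $L_{\rm abs}=\|\sum_n|\mathcal A\Phi_n^T|\|_{\rm op}$.

By (3), $\Gamma\le\sqrt KG\le\sqrt K\,ab$ and $\Gamma\le L_{\rm abs}$. The Euclidean row is a special case of Theorem 4. So, up to logarithms and an additive $K$, Theorem 4 is never worse than any row. Two examples show a polynomial gain. Both use the absolute loss and per-sample accuracy $\bar\epsilon=\epsilon/N$.

- **Sparse model.** Features are binary, and each occurs in a $1/s$ fraction of every block. The optimum has $s$ nonzero weights of order one. In the L1-norm, $D\asymp s$ and $\Gamma=N/(s\sqrt K)$.
- **Low-rank model.** Predictions are $x_n^TWz_n$ with $W\in\mathbb R^{u\times u}$. In each block the $x_n$ form an orthonormal basis, and so do the $z_n$. The optimum has constant rank and singular values of order $u$. In the nuclear norm, $D\asymp u$ and $\Gamma=\sqrt K$.

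**Table 1.** Block loads, omitting logarithms and an additive $K$.

| Method | General bound | Sparse | Low-rank |
|---|---|---|---|
| Stochastic mirror descent [12] | $(KGD/\epsilon)^2$ | $1/\bar\epsilon^2$ | $1/\bar\epsilon^2$ |
| Euclidean proximal steps [18] | $K^{3/2}G_2D_2/\epsilon$ | $\sqrt{Kd/s}/\bar\epsilon$ | $\sqrt{Ku}/\bar\epsilon$ |
| Smoothing and variance reduction [2, 9, 13] | $K^{3/2}abD/\epsilon$ | $\sqrt{Ks}/\bar\epsilon$ | $\sqrt{Ku}/\bar\epsilon$ |
| Area convexity [6, 15] | $KL_{\rm abs}D/\epsilon$ | $K/\bar\epsilon$ | $K/\bar\epsilon$ |
| **Theorem 4** | $K\Gamma D/\epsilon$ | $\sqrt K/\bar\epsilon$ | $\sqrt K/\bar\epsilon$ |

If $s$, $d/s$ and $u$ are at least $K$ and $\bar\epsilon\le1/K$, the last row improves on all the others by a factor of at least $\sqrt K$.

For the lower bound, let $f_k(w)=\sum_{n\in B_k}L_n(\Phi_nw)$. A *block-oracle algorithm* may be randomized and may remember every answer. It learns about $f_k$ only by making up to $Q$ queries each time block $k$ is loaded. A query is a proper closed strongly convex function $\chi$. The answer is the minimizer $u$ of $f_k+\chi$, together with $f_k(u)$ and $\partial f_k(u)$.

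This model includes subgradient queries, where $\chi$ is the indicator of a point, and proximal steps in any metric. Our block subproblems can be solved to any accuracy by proximal gradient steps that use such queries.

**Theorem 5 (Lower Bound).** *Let $K$ be even, and let $r\ge2$ and $Q\ge1$ be integers. Put $\Gamma=\sqrt K$ and $D=r\sqrt K$. In some dimension $d=O(K^2r^3\log(KrQ))$, there is a random instance of (1) with polyhedral losses and L1 block variation at most $\Gamma$ that has the following property. For every block-oracle algorithm making at most $Kr/4$ loads, with probability at least $1/2$, $F$ has a minimizer with $\|w^*\|_1\le D$ and the output $\hat w$ satisfies*
$$F(\hat w)-\min F\ge\frac{\Gamma D}{16r}.$$
*The same holds for the nuclear norm on $d\times d$ matrices.*

Thus $\Omega(K\Gamma D/\epsilon)$ loads are necessary in this model. The dimension is polynomial, so Theorem 4 is tight up to logarithmic factors.

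## 6 Appendix-A. Convergence Analysis

We repeatedly use $(A\pm B)^2\preceq2A^2+2B^2$ for symmetric $A,B$.

### 6.1 Construction of Augmenting Maps

For $0\preceq A\preceq I$, put $W_j=(I-\tau_jA)^{-1}$ and
$$\mathcal T_A(H)=\frac1{2J}\sum_{j=1}^JW_jHW_j.$$
The map $\mathcal T_A$ preserves the semidefinite order. Since $I\preceq W_j\preceq\frac43I$, we have $\mathcal T_A(I)\preceq I$ and $0\preceq\phi(A)\preceq A$.

**Lemma 1.** *Let $0\preceq A,A'\preceq I$ and $E=A'-A$. The derivative of $\phi$ at $A$ is $\mathcal T_A$. The remainder $\mathcal R_A(E)=\phi(A')-\phi(A)-\mathcal T_A(E)$ satisfies*
$$\tfrac1{4J^2}\mathcal T_A(E^2)\preceq\mathcal R_A(E)\preceq\mathcal T_A(E^2).\tag{6}$$
*Moreover,*
$$(\phi(A')-\phi(A))^2\preceq\mathcal T_A(E^2),\tag{7}$$
*and for every $H\succeq0$,*
$$H\preceq16J^2\,\mathcal T_A(H)+2\cdot9^{-J}\|H\|_{\rm op}I.\tag{8}$$

*Proof.* Let $W_j'=(I-\tau_jA')^{-1}$. We have $AW_j=(W_j-I)/\tau_j$ and $W_j'-W_j=\tau_jW_j'EW_j=\tau_jW_jEW_j'$. Hence
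$$\phi(A')-\phi(A)=\frac1{2J}\sum_jW_j'EW_j=\mathcal T_A(E)+\frac1{2J}\sum_j\tau_jW_jEW_j'EW_j.$$
This identifies the derivative. It also gives (6), because $\frac1{4J^2}I\preceq\tau_jW_j'\preceq I$. For any vector $v$, Cauchy–Schwarz gives
$$\|(\phi(A')-\phi(A))v\|_2^2\le\frac{J}{4J^2}\cdot\frac{16}9\sum_j\|EW_jv\|_2^2\le v^T\mathcal T_A(E^2)v,$$
which is (7).

For (8), consider $e(x)=\prod_j\frac{-\tau_jx}{1-\tau_jx}$. On $[0,1]$ we have $|e(x)|\le3^{-J}$. The poles are simple and $e(\infty)=1$, so partial fractions give
$$1=e(x)+\sum_j\frac{a_j}{1-\tau_jx},\qquad a_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2},\qquad|a_j|=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le2.$$
Thus $v=e(A)v+\sum_ja_jW_jv$, and
$$\|H^{1/2}v\|_2^2\le2\cdot9^{-J}\|H\|_{\rm op}\|v\|_2^2+8J\sum_j\|H^{1/2}W_jv\|_2^2.$$
The last term equals $16J^2\,v^T\mathcal T_A(H)v$. ∎

*Proof of Theorem 1.* (i) For a vector $g$ we have $\mathcal H(g)^2=\operatorname{diag}(gg^T,\|g\|_2^2)\preceq\|g\|_2^2I$. The last diagonal entry shows that $\sum_k\|g_{k,C}\|_2^2\le1$ on $\mathcal Y$. Also,
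$$\mathcal V=\bigoplus_C\Big(\sum_k\|g'_{k,C}-g_{k,C}\|_2^2\Big)I.$$
These facts give (A1), (A3) and (A4). Property (A2) follows from $(\|x'\|_2^2-\|x\|_2^2)^2\le4\|x'-x\|_2^2$ on the Euclidean unit ball.

(ii) Let $\Sigma=\sum_k\phi(Y_k^2)$, and define $\Sigma'$ likewise from $\mathbf Y'$. Then $0\preceq\Omega(\mathbf Y)\preceq\Sigma\preceq I$. Write $E_k=Y_k'^2-Y_k^2$, $\mathcal T_k=\mathcal T_{Y_k^2}$ and $\mathcal T=\mathcal T_\Sigma$. The derivative of $Y_k^2$ in the direction $\Delta_k$ is $E_k-\Delta_k^2$. By the chain rule,
$$\mathcal V(\mathbf Y',\mathbf Y)=\mathcal T\Big(\sum_k\mathcal V_k\Big)+\mathcal R_\Sigma(\Sigma'-\Sigma),\qquad\mathcal V_k=\mathcal T_k(\Delta_k^2)+\mathcal R_{Y_k^2}(E_k).\tag{9}$$
Every term is positive semidefinite, which proves (A1). By (7) and (6),
$$(\Omega(\mathbf Y')-\Omega(\mathbf Y))^2\preceq4J^2\,\mathcal R_\Sigma(\Sigma'-\Sigma)\preceq4J^2\,\mathcal V(\mathbf Y',\mathbf Y),$$
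which proves (A2).

For (A3), put $U_k=\mathcal T_k(\Delta_k^2+E_k^2)$, so that $U_k\preceq4J^2\mathcal V_k$ by (6). Passing from $\mathbf Y$ to $\mathbf Y^{k,\theta}$ changes $Y_k^2$ by
$$E_{k,\theta}=\theta E_k-\theta(1-\theta)\Delta_k^2.$$
Since $\|\Delta_k\|_{\rm op}\le2$, we have $E_{k,\theta}^2\preceq8\theta^2(\Delta_k^2+E_k^2)$. Now apply (9) to the pair $(\mathbf Y^{k,\theta},\mathbf Y)$. Its only nonzero block term is at most $9\theta^2U_k$, by (6). The square of the change in $\Sigma$ is at most $8\theta^2U_k$, by (7). Using (6) once more,
$$\mathcal V(\mathbf Y^{k,\theta},\mathbf Y)\preceq17\theta^2\,\mathcal T(U_k)\preceq68J^2\theta^2\,\mathcal T(\mathcal V_k).$$
Summing over $k$ and using (9) gives (A3).

For (A4), let $H=\sum_k\Delta_k^2\preceq4I$. Applying (8) at each $Y_k^2$ gives $H\preceq16J^2\sum_k\mathcal V_k+8K9^{-J}I$. Applying (8) at $\Sigma$ then gives
$$H\preceq16J^2\,\mathcal T(H)+8\cdot9^{-J}I\preceq256J^4\,\mathcal V(\mathbf Y',\mathbf Y)+136J^2K9^{-J}I.$$
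Since $J^2\le3^J$, this proves (A4). ∎

### 6.2 Convergence of the Inner Loop

For $\alpha,\alpha'\in\mathcal Q$, both tuples $\mathbf Y(\alpha)\pm(\mathbf Y(\alpha')-\mathbf Y(\alpha))$ lie in $\mathcal Y$. Applying (A1) to each of them gives
$$\|\Omega'(\alpha)[\alpha'-\alpha]\|_{\rm op}\le1,\qquad\text{hence}\qquad\mathcal V(\alpha',\alpha)\preceq2I\quad\text{and}\quad|\ell_t|\le1\text{ on }\mathcal Q.\tag{10}$$

We use the standard three-point inequality (see [3]). Suppose that $f$ is a real-valued convex function on $\mathbb S^q$, that $X_t\succ0$, and that $X^+$ minimizes $P=f+\lambda\mathrm{KL}(\cdot\|X_t)$ over $\mathcal X$. Then $X^+\succ0$ and
$$P(X)\ge P(X^+)+\lambda\,\mathrm{KL}(X\|X^+)\qquad\text{for all }X\in\mathcal X.\tag{11}$$

**Lemma 2.** *Let $X,X'\in\mathcal X$ with $X\succ0$, and let $h=\|X'^{1/2}-X^{1/2}\|_F$. Then $h^2\le\mathrm{KL}(X'\|X)$, and for every $E\in\mathbb S^q$,*
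$$|\langle X'-X,E\rangle|\le2h\langle X,E^2\rangle^{1/2}+h^2\|E\|_{\rm op}.$$

*Proof.* The first claim is classical. Let $(a_i,u_i)$ and $(b_j,v_j)$ be the eigenpairs of $X'$ and $X$. Sum the scalar inequality $(\sqrt{a_i}-\sqrt{b_j})^2\le a_i\log(a_i/b_j)-a_i+b_j$ with weights $(u_i^Tv_j)^2$.

For the second claim, put $U=X'^{1/2}-X^{1/2}$. Then $X'-X=UX^{1/2}+X^{1/2}U+U^2$, and Cauchy–Schwarz gives the bound. ∎

Fix $t$ and $\alpha\in\operatorname{dom}c$, and let $X$ minimize $\mathcal L_t(\cdot,\alpha)$. Define the linearized gain
$$\gamma(\alpha')=\mathcal L(X,\alpha')-\mathcal L(X,\alpha)+\ell_t(\alpha')-\ell_t(\alpha)-\langle X,\Omega'(\alpha)[\alpha'-\alpha]\rangle.$$
It is concave and block-separable, and $\gamma(\alpha)=0$. Let $\alpha^{k,\theta}$ be obtained from $\alpha$ by moving block $k$ a fraction $\theta$ of the way to $\alpha'$.

**Lemma 3 (Descent Amount).** *For all $\alpha'\in\operatorname{dom}c$ and $\theta\in[0,1]$,*

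*(a)* $\ \gamma(\alpha')\ge\Psi_t(\alpha)-\Psi_t(\alpha')+\langle X,\mathcal V(\alpha',\alpha)\rangle$;

*(b)* $\ \sum_k\big[\Psi_t(\alpha^{k,\theta})-\Psi_t(\alpha)\big]\le-\theta\gamma(\alpha')+\theta^2\big(2\kappa\langle X,\mathcal V(\alpha',\alpha)\rangle+\delta\big)$.

*Proof.* For $\beta\in\operatorname{dom}c$, let $E=\Omega(\beta)-\Omega(\alpha)-Y(\beta)+Y(\alpha)$. From (5),
$$\Psi_t(\beta)-\Psi_t(\alpha)=-\gamma(\beta)+\langle X,\mathcal V(\beta,\alpha)\rangle+\xi,\tag{12}$$
where
$$\xi=\max_{X'\in\mathcal X}\big\{\langle X'-X,E\rangle-\mathcal L_t(X',\alpha)+\mathcal L_t(X,\alpha)\big\}.$$
Taking $X'=X$ shows that $\xi\ge0$, which proves (a).

Now let $\beta=\alpha^{k,\theta}$. Then $\|E\|_{\rm op}\le2\le\lambda/2$, so (11) and Lemma 2 give
$$\xi\le\max_{h\ge0}\Big\{2h\langle X,E^2\rangle^{1/2}-\frac\lambda2h^2\Big\}=\frac2\lambda\langle X,E^2\rangle.$$
By (A2), $E^2\preceq2\kappa\mathcal V(\beta,\alpha)+2\theta^2\Delta_k^2$. Substituting into (12),
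$$\Psi_t(\alpha^{k,\theta})-\Psi_t(\alpha)\le-\gamma(\alpha^{k,\theta})+\Big(1+\frac{4\kappa}\lambda\Big)\langle X,\mathcal V(\alpha^{k,\theta},\alpha)\rangle+\frac{4\theta^2}\lambda\langle X,\Delta_k^2\rangle.\tag{13}$$
Concavity and separability give $\sum_k\gamma(\alpha^{k,\theta})\ge\theta\gamma(\alpha')$. Sum (13) over $k$ and apply (A3) and (A4). The coefficient of $\theta^2\langle X,\mathcal V(\alpha',\alpha)\rangle$ is $\kappa+8\kappa^2/\lambda\le2\kappa$, and that of $\theta^2\delta$ is $4/\lambda\le1$. ∎

*Proof of Theorem 2.* As in the usual analysis of randomized block descent [21], we compare each step with a move toward the optimum. The function $\Psi_t$ is lower semicontinuous on the compact set $\mathcal Q$, so it has a minimizer. Let $e_s$ be the suboptimality after $s$ inner steps.

Apply Lemma 3 with $\alpha'$ a minimizer and $\theta=1/(2\kappa)$. The terms in $\mathcal V$ cancel. Exact block minimization does at least as well as $\alpha^{k,\theta}$, so
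$$\mathbb E[e_{s+1}\mid\alpha]\le e_s-\frac{e_s-\delta}{2\kappa K}.$$
Hence $\mathbb Ee_S\le e^{-S/(2\kappa K)}e_0+\delta$.

It remains to bound $e_0$. By (5) and (10), the function $\Psi_t-c$ varies by at most $2+1+K\le4K$ on $\operatorname{dom}c$. The inner loop never increases $\Psi_t$, so $c(\alpha^{t+1})\le c(\alpha^t)+4K$. Since $\alpha^0$ minimizes $c$, we get $e_0\le4K(t+1)\le4KT$. ∎

### 6.3 Convergence of the Outer Loop

*Proof of Theorem 3.* Fix $X\in\mathcal X$ and $\alpha\in\operatorname{dom}c$. Put
$$h_t=\|X_{t+1}^{1/2}-X_t^{1/2}\|_F,\qquad m_t=\langle X_t,M_{t+1}^2\rangle^{1/2}.$$

*Primal step.* By (11) and Lemma 2,
$$\begin{aligned}\mathcal L(X_{t+1},\alpha^{t+1})-\mathcal L(X,\alpha^{t+1})\le{}&\lambda\big[\mathrm{KL}(X\|X_t)-\mathrm{KL}(X\|X_{t+1})-h_t^2\big]\\&+\langle X_{t+1}-X,M_{t+1}-2M_t\rangle.\end{aligned}\tag{14}$$

*Dual step.* Apply Lemma 3(b) at the base point $\alpha^{t+1}$, with target $\alpha$ and $\theta=1/T$. By hypothesis its left side is at least $-1/T^2$. Together with (10), this gives $\gamma(\alpha)\le(4\kappa+2)/T\le6\kappa/T$. The last inner product in the definition of $\gamma(\alpha)$ is now $\ell_{t+1}(\alpha)$. Also, by (A2),
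$$\ell_t(\alpha^{t+1})=\langle X_t,M_{t+1}-\mathcal V(\alpha^{t+1},\alpha^t)\rangle\le\langle X_t,M_{t+1}\rangle-m_t^2/\kappa.$$
Therefore
$$\mathcal L(X_{t+1},\alpha)-\mathcal L(X_{t+1},\alpha^{t+1})\le\frac{6\kappa}T+\ell_{t+1}(\alpha)-\ell_t(\alpha)+\langle X_t,M_{t+1}\rangle-\frac{m_t^2}\kappa.\tag{15}$$

*Summation.* Add (14) and (15) over $t=0,\dots,T-1$, and set $X_{T+1}=X_T$ and $h_T=0$. The boundary terms are bounded as follows.

- The entropy terms contribute at most $\lambda\log q$.
- The $\ell$ terms contribute at most $2$.
- The terms pairing $X$ with $M_t$ or $M_{t+1}$ telescope to at most $3$.
- Shifting the index in $-2\sum_t\langle X_{t+1},M_t\rangle$ leaves $2\langle X_T,M_T\rangle\le2$.

We obtain
$$\sum_{t<T}\big[\mathcal L(X_{t+1},\alpha)-\mathcal L(X,\alpha^{t+1})\big]\le\lambda\log q+6\kappa+7+\sum_{t<T}\Big[z_t-\frac{m_t^2}\kappa-\lambda h_t^2\Big],\tag{16}$$
where
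$$z_t=\big\langle(X_{t+1}-X_t)-2(X_{t+2}-X_t),\ M_{t+1}\big\rangle.$$
Apply Lemma 2 twice with base point $X_t$, using $\|M_{t+1}\|_{\rm op}\le1$:
$$\begin{aligned}z_t&\le2(3h_t+2h_{t+1})m_t+h_t^2+2(h_t+h_{t+1})^2\\&\le\frac{m_t^2}\kappa+\kappa(3h_t+2h_{t+1})^2+h_t^2+2(h_t+h_{t+1})^2.\end{aligned}$$
Hence $\sum_t(z_t-m_t^2/\kappa)\le(25\kappa+9)\sum_th_t^2\le\lambda\sum_th_t^2$, and the last sum in (16) is nonpositive.

Since $q\ge2$, the right side of (16) is at most $53\kappa\log q$. Divide by $T$ and use convexity in $X$. Then maximize over $\alpha$ and apply (4) to get
$$F(\bar w)-F(w(X))\le\frac{159\,\kappa\,\Gamma D\log q}T.$$
Every point of $\mathcal W$ has the form $w(X)$, which completes the proof. ∎

### 6.4 Overall Complexity

*Proof of Theorem 4.* Take
$$T=\lceil160\kappa\Gamma D\log q/\epsilon\rceil,\qquad S=\lceil2\kappa K\log(8K^2T^4/\rho)\rceil.$$
For group norms use Theorem 1(i). Otherwise use Theorem 1(ii), with the least $J$ for which $\delta\le\rho/(2KT^3)$. As $T$ grows only quadratically in $J$, we have $J=O(\Lambda)$ and $\kappa=O(\Lambda^2)$.

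By Theorem 2, each inner loop has expected suboptimality at most $\rho/(KT^3)$. Markov's inequality and a union bound show that the hypothesis of Theorem 3 holds with probability at least $1-\rho$. The number of loads is $K+TS$, with $S=O(\kappa K\Lambda)$. ∎

*Proof of Corollary 1.* Run $\lceil\log_2(\epsilon_0/\epsilon)\rceil$ stages, dividing $\rho$ equally among them. Stage $j$ is centered at the previous output, with target $\epsilon_j=2^{-j}\epsilon_0$ and radius $D_j=(2\epsilon_j/\sigma)^{1/\nu}$. If the earlier stages succeeded, this ball contains a minimizer. The ratio $D_j/\epsilon_j$ equals $2/\sigma$ for $\nu=1$ and $\sqrt{2/(\sigma\epsilon_j)}$ for $\nu=2$. Summing Theorem 4 over the stages gives both bounds. ∎

## 7 Appendix-B. Proof of the Lower Bound

We use the pairs of alternating chains of Woodworth and Srebro [18]. In the L1 geometry a query can concentrate on a few coordinates, so we add a penalty that hides the later links from such queries.

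**Construction.** Let $P=K/2$, $\eta=1/(8r)$ and $d=rd_0$. Write $w=(w_1,\dots,w_r)$ with $w_j\in\mathbb R^{d_0}$. Draw independent uniform vectors $v_{i,j}\in\{\pm1\}^{d_0}$ for $i\in[P]$ and $j\in[r]$. Define
$$x_{i,j}=v_{i,j}^Tw_j,\qquad\pi_j=\sum_{l=1}^{d_0}\big(|w_{j,l}|-P/d_0\big)_+,$$
with $x_{i,0}=1$ and $\pi_0=0$. Link $(i,j)$ is the sample with $\Phi_n=I$ and loss
$$\max\{x_{i,j-1}-x_{i,j}-3\eta,\ \pi_{j-1}+\pi_j\}\ge0.\tag{17}$$
Block $2i-1$ holds the links $(i,j)$ with odd $j$, and block $2i$ holds those with even $j$. Set $R=0$.

Links in one block use disjoint coordinates, and their subgradients have entries in $[-1,1]$. So $\Gamma=\sqrt K$ is valid.

If $z$ is independent of $v_{i,j}$ and $\|z\|_\infty\le P/d_0$, Hoeffding's inequality gives
$$\Pr\big(|v_{i,j}^Tz|>\eta\big)\le\zeta:=2\exp\big(-\eta^2d_0/(2P^2)\big).\tag{18}$$
Clipping $w_j$ to this box shows that, for any $w$ independent of $v_{i,j}$,
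$$|x_{i,j}|\le\pi_j+\eta\quad\text{with probability at least }1-\zeta.\tag{19}$$

**The optimum.** Put $w_j^*=d_0^{-1}\sum_iv_{i,j}$, so that every $\pi_j$ vanishes at $w^*$. By (18), except with probability $Pr\zeta$, we have $|x_{i,j}-1|\le\eta$ at $w^*$ for all $i,j$. In that case $F(w^*)=0$ and
$$\|w_j^*\|_1^2\le d_0\|w_j^*\|_2^2=\sum_ix_{i,j}\le K.$$
Thus $w^*$ is a minimizer with $\|w^*\|_1\le r\sqrt K$.

**Simulation.** Keep counters $j_i$, initially zero. When a block of pair $i$ is loaded, increase $j_i$ by one if that block contains link $(i,j_i+1)$. By parity, every link $(i,j)$ in the loaded block then has $j\le j_i$ or $j\ge j_i+2$. Answer the queries as if each link of the second kind were $\pi_{j-1}+\pi_j$.

This simulated run depends only on the algorithm's coins and on the vectors $v_{i,j}$ with $j\le j_i$. Conditionally on the run so far, all other vectors remain independent and uniform. We can therefore apply (19) to each of them, at every simulated answer $u$ and at the output.

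On this event, the first branch of (17) is strictly below the second at $u$, for every replaced link. The true and simulated block functions then agree near $u$. By convexity, $u$ is also the true minimizer of $f_k+\chi$, with the same value and subdifferential of $f_k$. By induction, the real and simulated runs coincide.

**The error.** After at most $Kr/4=Pr/2$ loads, at least $P/2$ pairs have $j_i<r$. For such a pair, $x_{i,r}\le\pi_r+\eta$ at the output. Summing the first branches of (17) bounds its total loss below by
$$1-x_{i,r}-3r\eta\ge\tfrac12-\pi_r.$$
Its last link alone is at least $\pi_r$, so its total loss is at least $1/4$. Consequently
$$F(\hat w)\ge\frac P8=\frac{\Gamma D}{16r}.$$

We used $O(QK^2r^2)$ events, each failing with probability at most $\zeta$. A suitable $d_0=O(K^2r^2\log(KrQ))$ makes the total failure probability at most $1/2$.

For the nuclear norm, apply the same losses to the diagonal of a $d\times d$ matrix. The bounds on $\Gamma$ and $D$ and the simulation are unchanged. This proves Theorem 5. ∎
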